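# Minimax Inference in Event Studies with Interactive Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately dynamic treatment effects can be estimated in a staggered panel with latent interactive confounding. Units are independent, with sub-Gaussian and strictly exogenous errors. Mean effects are bounded and common to all cohorts, but vary freely with time since adoption. The confounder has rank at most a fixed $r$, with no restriction on its strength or its relation to adoption dates. We follow $N$ units for $T\le N$ periods of a rollout in which each early date has at least of order $N/T$ adopters. For fixed $T$, the minimax error at horizon $k<T-2r$ is of order $N^{-(1-\tau)/2}$, where $\tau=(k+2r)/T$. For growing $T$, weak serial dependence, and $\tau$ bounded away from zero and one, the rate changes at $\tau^*=\log T/\log(NT)$. It is $N^{-1/2}$ when $\tau$ is below $\tau^*$ by a fixed margin, and $\Lambda^{2r-1}\{\Lambda/(NT)\}^{(1-\tau)/2}$ when $\tau\ge\tau^*$, where $\Lambda=\min\{T,\log N\}$. Under weak dependence and with cohorts of size $O(N/T)$, the average effect over all treated observations has minimax error of order only $\Lambda^{-2}$. That lower bound is attained with one pervasive, observed factor.

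*JEL Codes:* C13, C14, C23

*Keywords:* Dynamic treatment effects; Event studies; Interactive fixed effects; Minimax rates; Staggered adoption.

## 1 Introduction

Policies are often adopted at different dates, and their effects build up over time. Adoption dates may also depend on latent exposures to common shocks. We ask how accurately the path of effects can be separated from this interactive confounding.

The question comes from Chen, Ma and Yu (2026). They project out estimated treatment and outcome factor spaces and obtain $\sqrt{NT}$ inference on one coefficient when factors are pervasive. In their study of bank branching deregulation, this adjustment moves a significant two-way fixed-effects estimate to about zero. They caution that a single coefficient leaves dynamic effects open, and Beck, Levine and Levkov (2010) report an effect that grows for several years. Unit-specific trends are known to absorb such effects (Wolfers, 2006; Meer and West, 2016), and a latent factor is a unit-specific trend of unknown shape. An estimate may therefore fall because the factors removed confounding or because they absorbed the effect.

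Existing theory does not say how far these explanations can be told apart. Bai (2009) and Moon and Weidner (2015) treat a fixed number of coefficients under strong factors. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors, for one coefficient on a regressor with substantial idiosyncratic variation. Juodis and Weidner (2026) interpret single-regressor estimators under heterogeneous effects.

Work on general adoption patterns is closer. Callaway and Tsyawo (2023) and Arkhangelsky and Samkov (2024) allow cohort-specific dynamic effects, under rank conditions on late adopters and early periods. Farias, Li and Peng (2021) estimate an average effect when effect heterogeneity is small in operator norm and the treatment pattern is separated from the factor spaces. We impose no condition on the factor spaces beyond their dimension. In exchange, cohorts must share a bounded mean effect path. To our knowledge, minimax rates for this event-study regression were not known.

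We obtain three sets of results. All assume independent units, sub-Gaussian strictly exogenous errors, and a rollout that populates every early adoption date.

First, we find the minimax rate by horizon for a fixed rank bound $r$. With $T$ fixed, the effect at horizon $k<T-2r$ has rate $N^{-(T-k-2r)/(2T)}$. With ten periods and one factor, the effect three periods after adoption thus has rate $N^{-1/4}$. With growing $T\le N$ and weak serial dependence, the rate $N^{-1/2}$ is attainable at horizons a fixed margin below the fraction $\log T/\log(NT)$ of the panel. Beyond that fraction, the exponent falls linearly with the horizon. At these later horizons, away from the ends of the panel, our bounds match including the power of the logarithm.

Second, we study the average effect over all treated observations. It equals the usual common coefficient when effects are constant. With dynamic effects, weak serial dependence, and cohorts of size $O(N/T)$, its minimax rate is $\min\{T,\log N\}^{-2}$.

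Third, we examine which further assumptions help when $T\ge\log N$ and serial dependence is weak. Pervasive factors do not improve the worst-case exponent, even if they are observed. One spare factor imposes the same exponent on every honest confidence interval. Consistency at interior horizons breaks down when the number of factors reaches a sufficiently large multiple of $\log N$. In contrast, the rate $N^{-1/2}$ returns if effects are known to be constant over a fixed final share of horizons.

The proofs use several established ideas. Removing a low-rank term by a linear combination is the quasi-differencing of Holtz-Eakin, Newey and Rosen (1988). Its link to linear recurrences goes back to Prony and Kronecker. Evaluating a generating function on a well-chosen circle is familiar from stable extrapolation (Demanet and Townsend, 2019) and population recovery (Polyanskiy, Suresh and Wu, 2017). We reduce estimation to a modulus of continuity, following Donoho and Liu (1991). We bound a low-rank bias by rank times operator norm, as Armstrong et al. (2022) do. The new ingredient is a sharp stability inequality for triangular Toeplitz matrices of nearly low rank.

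Section 2 sets out the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 concludes. The theorems are proved in the appendices.

### Notation

We write $\|\cdot\|_{\rm op}$ for the operator norm, $\operatorname{tr}$ for the trace, and $\mathrm i$ for the imaginary unit. Unless stated otherwise, the rank bound $r\ge1$ and a number $\eta\in(0,1/2)$ are fixed. Positive constants $c,C$ depend only on $(r,\eta)$, and $N$ exceeds a threshold depending only on $(r,\eta)$. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2 Model and Identification

### 2.1 Model and Target Parameters

Units $i=1,\dots,N$ are observed in periods $t=-T_0,\dots,T-1$, where $0\le T_0\le T$. Unit $i$ adopts at date $A_i\in\{0,\dots,T-1\}\cup\{\infty\}$. Outcomes satisfy

$$
Y_{it}=\theta_{t-A_i}+\Gamma_{it}+\Xi_{it}+\varepsilon_{it},
\qquad \theta_k=0\ \text{ for }k<0. \tag{1}
$$

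Here $\theta_k$ is the effect at horizon $k$, $\Gamma$ is the interactive confounder, and $\Xi$ is an approximation error. We condition on $(A,\Gamma,\Xi)$, so adoption may depend arbitrarily on factors and loadings.

The targets are the individual $\theta_k$ and the average effect over treated observations,

$$
\bar\theta=\frac{\sum_{k=0}^{T-1}n_k\theta_k}{\sum_{k=0}^{T-1}n_k},
\qquad n_k=\#\{i:A_i+k<T\}.
$$

**Assumption 1 (Rollout).** *We have $2r<T\le N$. With $H=\max\{2r,\lfloor\eta T\rfloor\}$, each date $a=0,\dots,H$ has at least $\eta N/T$ adopters.*

**Assumption 2 (Effects, confounding, and disturbances).** *For given $\ell\in[1,2T]$ and $\zeta\in[0,N^{-\eta}]$:*

*(a) $|\theta_k|\le1$, $\operatorname{rank}\Gamma\le r$, and $|\Xi_{it}|\le\zeta$.*

*(b) The paths $\varepsilon_i$ are independent, and for every vector $v$,*

$$
E\exp(v'\varepsilon_i)\le\exp\bigl(\tfrac12\min\{\|v\|_1^2,\ \ell\|v\|_2^2\}\bigr).
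$$

The parameter $\ell$ measures serial dependence. We call $\ell=1$ weak dependence. It covers Gaussian errors whose covariance has operator norm at most one. By Hölder's inequality, $\ell=2T$ allows any dependence among 1-sub-Gaussian errors. Those errors may include unit-level deviations from the mean effect path.

The exact model has $\zeta=0$. A positive $\zeta$ allows an approximate factor structure or small differences between cohort effects. It can also represent the bias left after subtracting a covariate function fitted on an independent sample. We do not construct such a fit.

Some restriction across cohorts is needed. The rank-one matrix $1\{A_i\le k\}1\{t\ge k\}$ is supported on treated observations. If effects were free across cohorts, it could not be distinguished from a treatment effect.

### 2.2 Why Factor Adjustment Is Not Enough

Consider the gradually increasing effect $\theta_k=\rho^{T-1-k}$, with $0<\rho<1$. Its contribution to outcomes is

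$$
\theta_{t-A_i}=\rho^{A_i}\cdot\rho^{T-1-t}-\rho^{T-1-t+A_i}1\{t<A_i\}.
$$

The first term is one factor that grows over time and loads on early adopters. The second term is at most $\rho^T$. Suppose deviations smaller than $\sigma$ cannot be detected, and set $\rho^T=\sigma$. An effect of size $\sigma^{1-(k+1)/T}$ at horizon $k$ is then indistinguishable from confounding. The main task is to show that no rank-$r$ confounder can do much worse.

### 2.3 Identification

Let $\bar Y$ be the matrix of cohort means, with rows $a=0,\dots,H$ and columns $t=0,\dots,T-1$. Then

$$
\bar Y=\mathcal T\theta+\bar\Gamma+U,\qquad(\mathcal T\theta)_{at}=\theta_{t-a},
$$

where $\operatorname{rank}\bar\Gamma\le r$ and $U$ contains the cohort means of $\Xi+\varepsilon$.

**Proposition 1 (Identified horizons).** *Under Assumptions 1 and 2 with $\zeta=0$, mean outcomes determine $\theta_k$ at every parameter value if and only if $k<T-2r$.*

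*Proof.* If two paths give the same means, their difference $\delta$ satisfies $\operatorname{rank}\mathcal T\delta\le2r$. Let $k_0$ be its first nonzero index. If $k_0<T-2r$, rows $0,\dots,2r$ and columns $k_0,\dots,k_0+2r$ form a nonsingular triangular matrix, a contradiction. If $k\ge T-2r$, changing $\theta_k$ alters at most $2r$ columns of mean outcomes. That change is a difference of two matrices of rank at most $r$. ∎

## 3 Estimation

### 3.1 Minimum-Distance Estimator

Define

$$
\Lambda=\min\{T,\log N\},\qquad
\sigma=\zeta+\sqrt{\frac{\min\{1,\ell\Lambda/T\}}{N}},\qquad
\sigma_1=\zeta+\sqrt{\frac{\ell}{N}}.
$$

Put $\lambda=T^{-1}\log(1/\sigma)$ and $d_0=\lceil1/\lambda\rceil$. Since $N^{-1}\le\sigma\le2N^{-\eta}$, we have $\lambda T\asymp\log N$.

Call the panel *short* if $\lambda\ge1$, and then set $\mathcal D=\{1\}$ and $d_*=1$. Otherwise call it *long*, and set $\mathcal D=\{d_0,\dots,3d_0\}$ and $d_*=2d_0$. In both cases $T/d\asymp\Lambda$ for $d\in\mathcal D$.

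Let $X$ have the dimensions of $\bar Y$, and extend it by zero to negative columns. Write $X[a,t;d]$ for its contiguous $d\times d$ block with upper-left entry $(a,t)$. For a $d\times d$ matrix $M$, set

$$
\Phi(M)=\frac1{d^2}\sup_{\omega_1,\omega_2}\Bigl|\sum_{u,v=0}^{d-1}e^{\mathrm i(\omega_1u+\omega_2v)}M_{uv}\Bigr|,
\qquad
\Psi(M)=\frac{|\operatorname{tr}M|+\|M\|_{\rm op}}{d}.
$$

Fix a horizon $k$. Given $d$, let $b\in(-d,0]$ be congruent to $k$ modulo $d$. Let $m$ be the largest integer with $b+(m+1)d\le T$. The *compression* of $X$ with windows $\beta,\gamma\in\mathbb R^d$ is

$$
[X]_{pq}=\beta'X[pd,\,b+qd;\,d]\,\gamma,
\qquad 0\le p<\lfloor(H+1)/d\rfloor,\quad 0\le q\le m.
$$

The *even compression* has $d=d_*$, with both windows equal to the uniform distribution on the even integers in $[0,d_*)$. For this compression, put $h=\lfloor m/2\rfloor$ and $G=\min\{h+1,\lfloor(H+1)/d_*\rfloor-2r\}$. Then $G\asymp m\asymp\Lambda$. Define

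$$
\Omega(X)=\sum_{j=0}^{h}2^{-j}\sum_{l=0}^{2r}\Bigl|\frac1G\sum_{g=0}^{G-1}[X]_{g+l,\,g+j}\Bigr|.
$$

With maxima taken over all blocks $M$ of $X$ whose side lies in $\mathcal D$, let

$$
\|X\|_\circ=\frac{\max_M\Phi(M)}{\Lambda\sigma}+\frac{\max_M\Psi(M)}{\Lambda\sigma_1},
$$

$$
\|X\|_\star=\|X\|_\circ+\frac{\Omega(X)}{\sigma}+\frac{\Psi(X[0,k;\lceil\eta T/2\rceil])}{\sigma_1}.
$$

Only the second norm depends on $k$.

**Algorithm 1 (Minimum-distance estimator).** *Given a horizon $k$ with $k+2r\le(1-\eta)T$:*

1. *Compute the cohort means $\bar Y$.*
2. *Minimize $\|\bar Y-\mathcal T\vartheta-L\|_\star$ over $\|\vartheta\|_\infty\le1$ and $\operatorname{rank}L\le r$, to within one of the infimum. Denote the result by $(\hat\theta,\hat\Gamma)$ and report $\hat\theta_k$.*
3. *Let $\mathcal C_k$ collect $\vartheta_k$ over all feasible pairs with criterion at most $C_0/\alpha$, where $C_0$ is the constant in Lemma A.3.*

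Taking the first acceptable pair in a fixed countable dense set makes the estimator measurable.

### 3.2 Why Compress the Panel?

Compression preserves both low rank and the triangular Toeplitz form of the effects. It leaves about $\Lambda$ accurately measured columns. If two effect paths both fit the data, their compressed difference nearly obeys a recurrence of order $2r$. This sequence is zero before adoption and bounded at the end of the panel, which limits its size in between.

The term $\Phi$ supplies this control at every frequency. The terms involving $\Psi$ convert it into control at a single horizon. The term $\Omega$ pools information along the adoption diagonal and yields the sharp power of the logarithm.

## 4 Theory

### 4.1 Minimax Rates by Horizon

Fix the adoption dates. Let $\mathcal R_k=\inf\sup E|\tilde\theta_k-\theta_k|$, where the infimum is over all estimators using the full panel and the supremum is over Assumption 2. Write

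$$
\tau=\frac{k+2r}{T},\qquad\psi_k=\Lambda^{2r-1}\sigma^{1-\tau}.
$$

**Theorem 1 (Minimax risk).** *Suppose Assumptions 1 and 2 hold, $k\ge0$, and $\tau\le1-\eta$.*

*(a) The estimator in Algorithm 1 satisfies*

$$
\sup E|\hat\theta_k-\theta_k|\le
C\min\Bigl\{\psi_k+\Lambda\sqrt{\ell/N},\ \ \Lambda\sigma^{-\eta/2}\psi_k+\sqrt{\ell/N}\Bigr\}.
$$

*The set $\mathcal C_k$ has coverage at least $1-\alpha$. Its diameter is at most $C/\alpha$ times the same minimum.*

*(b) We have $\mathcal R_k\ge cN^{-1/2}$. If also $\tau\ge\eta$, then $\mathcal R_k\ge c\psi_k$.*

**Corollary 1 (Exact rates).** *Suppose Assumptions 1 and 2 hold with $\zeta=0$.*

*(a) For fixed $T$ and $0\le k<T-2r$, with constants that may depend on $T$,*

$$
\mathcal R_k\asymp N^{-(T-k-2r)/(2T)}.
$$

*(b) Under unrestricted serial dependence, $\ell=2T$, if $\eta\le\tau\le1-\eta$ and $T\le N^\tau$, then*

$$
\mathcal R_k\asymp\Lambda^{2r-1}N^{-(1-\tau)/2}.
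$$

*(c) Under weak serial dependence, $\ell=1$, with $\tau^*=\log T/\log(NT)$,*

$$
\mathcal R_k\asymp
\begin{cases}
N^{-1/2},&\tau\le\tau^*-\eta,\\[4pt]
\Lambda^{2r-1}\left(\dfrac{\Lambda}{NT}\right)^{(1-\tau)/2},&\max\{\eta,\tau^*\}\le\tau\le1-\eta.
\end{cases}
$$

When $N\asymp T$, the threshold in part (c) is the middle of the panel. When $T\ge\log N$, the number of factors changes $\psi_k$ only by a power of $\log N$. The lower bounds hold even with never-treated units and a pre-rollout sample of length $T$.

### 4.2 The Average Effect

**Theorem 2 (Average over treated observations).** *Suppose Assumptions 1 and 2 hold with $\ell=1$ and $\zeta=0$. Suppose also that no finite date has more than $N/(\eta T)$ adopters. Then the minimax absolute-error risk for $\bar\theta$ is of order*

$$
\min\{T,\log N\}^{-2}.
$$

*It is attained by averaging the path from Algorithm 1, computed with $\|\cdot\|_\circ$ in place of $\|\cdot\|_\star$.*

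About $T/\Lambda$ horizons at the end of the panel can be absorbed almost entirely by the factors. They contain a share of order $\Lambda^{-2}$ of treated observations. The theorem shows that all other horizons together contribute no more than this order.

### 4.3 Factor Strength and the Number of Factors

**Theorem 3 (Pervasive and spare factors).** *Suppose Assumption 1 holds. Take $\ell=1$, $\zeta=0$, and independent standard normal errors. Let $0\le k<T$.*

*(a) There is a factor $f_t$ with mean square one, depending on the panel dimensions, for which the following holds. In the submodel $\Gamma_{it}=\mu_if_t$, with $f$ known, $\mu_i\in[1/2,1]$, and $\|\theta\|_\infty\le1$, the minimax risk is at least $c\sigma^{1-(k+1)/T}$ for $\theta_k$ and at least $c\Lambda^{-2}$ for $\bar\theta$.*

*(b) Let an interval cover $\theta_k$ with probability at least $1-\alpha>1/2$ throughout Assumption 2(a). At every parameter with $\|\theta\|_\infty\le1/2$ and $\operatorname{rank}\Gamma<r$, its expected length is at least $c_\alpha\sigma^{1-(k+1)/T}$.*

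When $T\ge\log N$, these bounds for $\theta_k$ equal $\psi_k$ up to logarithms. The factor in part (a) is a geometric trend, and it meets the usual pervasiveness conditions on Gram matrices. The slow rate therefore does not require weak factors. Part (b) says that honest inference bears this cost even when there is no confounding.

The next result lets $r$ grow.

**Theorem 4 (Number of factors).** *Suppose $\log N\le T\le N$ and each date $0,\dots,\lfloor\eta T\rfloor$ has at least $\eta N/T$ adopters. Suppose Assumption 2 holds with $\ell=1$ and $\zeta=0$, and let $\eta\le k/T\le1-\eta$. There are $c,C>0$ depending only on $\eta$ such that, for large $N$,*

$$
\mathcal R_k\le N^{-c}\ \text{ if }r\le c\log N,
\qquad
\mathcal R_k\ge\tfrac14\ \text{ if }r\ge C\log N.
$$

### 4.4 Effects That Level Off

Event studies often pool late horizons into one coefficient. Schmidheiny and Siegloch (2023) discuss the identifying role of this practice under additive effects. Under interactive effects it changes the rate.

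**Proposition 2 (Constant late effects).** *Suppose Assumptions 1 and 2 hold with $\zeta=0$ and $T\ge(2r+5)/\eta$. If $\theta_k$ is known to be constant for $k\ge\lfloor(1-\eta)T\rfloor$, then every $\theta_k$ can be estimated with risk at most $C\sqrt{\ell/N}$.*

## 5 Conclusion

With a common, bounded effect path and a gradual rollout, a rank bound identifies all but the last $2r$ event-study coefficients. The attainable precision nevertheless falls polynomially with the horizon. Under the conditions of Theorem 2, the overall average converges at best logarithmically. A precise long-run estimate must therefore rely on further information, such as a date by which effects level off.

The results concern statistical limits. The estimator solves a nonconvex problem and takes the bounds in Assumptions 1 and 2 as inputs. Its confidence sets have the stated rates but conservative constants. Efficient computation, rollouts with large gaps between adoption dates, and the exact rate immediately below $\tau^*$ remain open.

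## Appendix A: Auxiliary Results

Lemma A.1 is the stability inequality. Lemma A.2 passes from compressions to one horizon, and Lemma A.3 bounds the noise. Lemma A.4 constructs the least favorable paths.

**Lemma A.1 (Stability).** *Fix $R\ge2$. Let $m\ge1$, $h=\lfloor m/2\rfloor$, $1\le G\le h+1$, $0<\rho_0\le1/e$, and $s\ge\rho_0^{m+1}$. Let $x_0,\dots,x_m\in[-1,1]$, with $x_j=0$ for $j<0$. Suppose the real matrix*

$$
(x_{q-p}-W_{pq}),\qquad0\le p<G+R,\quad0\le q\le m,
$$

*has rank at most $R$, and $|W_{pq}|\le ms$. Put $B_j=m^{R-1}s\rho_0^{-j-R}$. For $j\le m$, with $C$ depending only on $R$:*

*(a) $|x_j|\le CmB_j$.*

*(b) $|x_j-\rho_0^{-2}x_{j-2}|\le CB_j$.*

*(c) If also $\sum_{j=0}^h2^{-j}\sum_{l=0}^R\bigl|G^{-1}\sum_{g<G}W_{g+l,g+j}\bigr|\le s$, then $|x_j|\le CB_j$.*

*Proof.* **Step 1: a recurrence.** For $g<G$, choose a real vector $\phi^g=(\phi_0^g,\dots,\phi_R^g)$ with $\|\phi^g\|_1=1$ that annihilates rows $g,\dots,g+R$ of the matrix. Identify finite sequences with polynomials in $z$, and put $P^g=\phi^gx$. Then

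$$
P_j^g=\sum_{l=0}^R\phi_l^gW_{g+l,g+j},\qquad0\le j\le m-g. \tag{A.1}
$$

Write $\phi=\phi^0$ and $P=P^0$. The coefficients of $P$ are bounded by $\max|W_{pq}|$ through degree $m$, and by one thereafter.

Let $z_i$ be the roots of $\phi$, with multiplicity. Since $\|\phi\|_1=1$, its leading coefficient has modulus at least $\prod_i(1+|z_i|)^{-1}$.

**Step 2: division on a circle.** For a Laurent series on $|z|=\rho$, put

$$
|f|_1=\sum_j|f_j|\rho^j,\qquad|f|_\infty=\sup_j|f_j|\rho^j.
$$

Then $|f|_\infty\le|f|_1$, $|fg|_1\le|f|_1|g|_1$, and $|fg|_\infty\le|f|_1|g|_\infty$. If $\rho\ne|z_i|$, a geometric expansion gives

$$
\Bigl|\frac1{z-z_i}\Bigr|_1=\frac1{\bigl||z_i|-\rho\bigr|},
\qquad
\Bigl|\frac1{z-z_i}\Bigr|_\infty\le\frac1\rho.
$$

Since $x=P/\phi$, every $\rho\le3/5$ that avoids the root moduli satisfies

$$
|x_j|\le3\rho^{-j}\bigl(\max|W_{pq}|+\rho^{m+1}\bigr)\prod_i\frac{1+|z_i|}{\bigl||z_i|-\rho\bigr|}. \tag{A.2}
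$$

This bound has no hidden dependence on $R$ and will be used again in Appendix B.

For the present lemma, choose $\rho\in[\rho_0(1-1/(2m)),\rho_0]$ at distance at least $\rho_0/(4Rm)$ from every $|z_i|$. Then

$$
\bigl||z_i|-\rho_0\bigr|\le(2R+1)\bigl||z_i|-\rho\bigr|, \tag{A.3}
$$

and $\rho^{-j-R}\le C\rho_0^{-j-R}$ for $0\le j\le m$.

Call a root *inner* if $|z_i|\le3\rho/2$. For any other root, $|(1+|z_i|)/(z-z_i)|_1\le C/\rho$. For an inner root, the same quantity is at most $Cm/\rho$. Suppose there are $n$ inner roots. Using the supremum norm for one of them, if any, gives

$$
|1/\phi|_\infty\le Cm^{\max\{n-1,0\}}\rho^{-R}. \tag{A.4}
$$

As $|P|_1\le Cms$, part (a) follows. If $n<R$, the same calculation gives $|x_j|\le CB_j$, and hence (b) and (c). We may therefore assume that $\phi$ has $R$ inner roots. Its leading coefficient is then bounded away from zero.

**Step 3: part (b).** Replacing $z$ by $-z$ if needed, assume $\operatorname{Re}z_1\ge0$. If $z_1$ is not real, take $z_2=\bar z_1$. We claim that

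$$
\Bigl|\frac{z-\rho_0}{(z-z_1)(z-z_2)}\Bigr|_\infty\le\frac C\rho. \tag{A.5}
$$

Write $z-\rho_0=(z-|z_1|)+(|z_1|-\rho_0)$. The second summand contributes at most $C/\rho$ by (A.3). If $z_1$ is real, the first summand contributes $|1/(z-z_2)|_\infty\le1/\rho$. Otherwise its two partial-fraction coefficients have modulus

$$
\frac{\bigl|z_1-|z_1|\bigr|}{|z_1-\bar z_1|}=\frac1{2\cos(\frac12\arg z_1)}\le1,
$$

so it contributes at most $2/\rho$. This proves (A.5).

Now use $|z+\rho_0|_1\le2\rho_0$, and bound the other $R-2$ root factors in $|\cdot|_1$. We obtain

$$
|(1-z^2/\rho_0^2)x|_\infty\le Cm^{R-2}\rho^{-R}|P|_1\le Cm^{R-1}s\rho^{-R}.
$$

This is (b).

**Step 4: part (c).** By (a), we may assume that $m$ exceeds a constant depending on $R$. Let $Q$ and $Q^g$ be the truncations of $P$ and $P^g$ at degree $h$. Since $g+h\le m$, their coefficients are bounded by $ms$. Also

$$
|P-Q|_1\le C(ms\rho^{h+1}+\rho^{m+1})\le Cs.
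$$

First suppose $|Q(z_i)|\le s$ for some $i$. Write $Q=Q(z_i)+(z-z_i)\tilde Q$. Because $|z_i|\le3/(2e)$, the coefficients of $\tilde Q$ are bounded by $Cms$. Hence

$$
|x|_\infty\le Cs\,|1/\phi|_\infty+Cms\,|(z-z_i)/\phi|_\infty\le Cm^{R-1}s\rho^{-R},
$$

as required.

Now suppose $|Q(z_i)|>s$ for every $i$. We show that all the $\phi^g$ are nearly proportional to $\phi$. Let $M$ represent multiplication by $z$ on polynomials modulo $\phi$, in the basis $1,\dots,z^{R-1}$. Its entries are bounded and its eigenvalues are the $z_i$. By Cramer's rule, its resolvent has norm at most $C\rho^{-R}$ on $|z|=2\rho$. Cauchy's formula gives

$$
\|M^j\|_{\rm op}\le C(2\rho)^{j+1-R}.
$$

The first $R$ powers are also bounded and $2\rho\le2/e$, so $\|Q(M)\|_{\rm op}\le Cms$. Since $|\det Q(M)|>s^R$, it follows that $\|Q(M)^{-1}\|_{\rm op}\le Cm^{R-1}/s$.

The identity $\phi^gP=\phi P^g$ shows that $\phi^gQ-\phi Q^g$ is supported on degrees $h+1,\dots,h+R$. Its coefficients are bounded by $2ms$. Evaluating at $M$, where $\phi(M)=0$, gives

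$$
\|\phi^g(M)\|_{\rm op}\le C\nu,\qquad\nu=m^R(2\rho)^{h-R}.
$$

Applying $\phi^g(M)$ to the constant polynomial gives the remainder of $\phi^g$ modulo $\phi$. Thus $\phi^g=\kappa_g\phi+\tilde\phi^g$ for a scalar $\kappa_g$, with $\|\tilde\phi^g\|_1\le C\nu$. For large $m$, $|\kappa_g|\ge1/2$.

Substitute this into (A.1) and use $|x|_\infty\le Cm^Rs\rho^{-R}$. For $j\le h$,

$$
\rho^j\Bigl|P_j-\sum_l\phi_lW_{g+l,g+j}\Bigr|\le C\nu m^Rs\rho^{-R}.
$$

Average over $g$ and sum over $j$. The hypothesis of (c) gives

$$
|Q|_1\le s+Cs\,m^{2R+1}(2/e)^{h-2R}\le Cs.
$$

Therefore $|P|_1\le Cs$, and (A.4) proves (c). ∎

**Lemma A.2 (From compressions to one horizon).** *Let $y$ be a real sequence, let $D\ge d$, and put $\mathcal Y=(y_{k+v-u})_{0\le u,v<D}$. Suppose $\operatorname{rank}(\mathcal Y-M)\le R_1$, where $R_1\ge1$. Define*

$$
F_l(\omega)=d^{-2}\sum_{u,v=0}^{d-1}e^{\mathrm i\omega(v-u)}y_{k+ld+v-u}.
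$$

*Then*

$$
|y_k|\le R_1\Psi(M)+5R_1\max_{|l|\le\lceil D/d\rceil}\sup_\omega|F_l(\omega)|.
$$

*Proof.* Put $J=\lceil D/d\rceil$ and $S(\omega)=d\sum_{|l|\le J}e^{\mathrm i\omega ld}F_l(\omega)$. For $|n|\le Jd$, the $n$th Fourier coefficient of $S$ is

$$
y_{k+n}\sum_{|l|\le J}(1-|n-ld|/d)_+=y_{k+n}.
$$

Thus $\mathcal Y$ is a finite section of multiplication by $S$. It follows that

$$
\|\mathcal Y\|_{\rm op}\le\sup|S|\le5D\max_l\sup|F_l|.
$$

Finally, $D|y_k|=|\operatorname{tr}\mathcal Y|\le|\operatorname{tr}M|+R_1(\|\mathcal Y\|_{\rm op}+\|M\|_{\rm op})$. ∎

**Lemma A.3 (Noise).** *Under Assumptions 1 and 2, $E\|U\|_\star\le C_0$, where $C_0$ depends only on $(r,\eta)$. The bound on $E\|U\|_\circ$ depends only on $\eta$.*

*Proof.* A matrix with entries bounded by $\zeta$ has $\Phi\le\zeta$, $\Psi\le2\zeta$, and $\Omega\le C\zeta$. It remains to treat the matrix $Z$ of cohort-mean errors. Any sum $\sum v_{at}Z_{at}$ is sub-Gaussian with variance proxy at most

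$$
\frac T{\eta N}\sum_a\min\{\|v_a\|_1^2,\ \ell\|v_a\|_2^2\}. \tag{A.6}
$$

There are at most $CT^3$ nonzero blocks with side in $\mathcal D$, and $\log T\le\Lambda$.

For fixed frequencies, the real and imaginary parts of the average in $\Phi$ have proxy at most

$$
\frac{T}{\eta Nd}\min\{1,\ell/d\}\le C\Lambda\sigma^2.
$$

By Bernstein's inequality for trigonometric polynomials, the supremum over frequencies is at most twice a maximum over $Cd^2$ grid points. The sub-Gaussian maximal inequality gives $E\max\Phi\le C\Lambda\sigma$.

In each average defining $\Omega$, different values of $g$ involve disjoint cohorts. The average has proxy at most $C\Lambda\sigma^2/G\le C\sigma^2$. Hence $E\Omega(Z)\le C\sigma$.

By (A.6), the trace of a block has proxy at most $dT/(\eta N)$. A bilinear form in unit vectors has proxy at most $\ell T/(\eta N)$. Using $1/4$-nets with at most $9^d$ points gives

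$$
E\max\Psi\le C\sqrt{\frac{\ell T\log T}{Nd}}\le C\Lambda\sqrt{\ell/N}.
$$

For the single block of side $\lceil\eta T/2\rceil$, the same argument has no logarithm and gives $C\sqrt{\ell/N}$. ∎

**Lemma A.4 (Least favorable paths).** *Under Assumptions 1 and 2, let $1\le R\le2r$ and $\rho=\sigma^{1/T}$. For $k\in\mathbb Z$, define*

$$
\chi_k=\Lambda^{R-1}\rho^{T-R-k}\prod_{j=1}^{R-1}\sin\frac{\pi(k+j)}T.
$$

*The matrix $K_{it}=\chi_{t-A_i}$, with zero rows for never-treated units, has rank at most $R$. Moreover,*

$$
\sup_{k<T}|\chi_k|\le C,\qquad
\sup_{k<0}|\chi_k|\le C\sigma,\qquad
\sum_{k<0}\chi_k^2\le C\sigma^2T/\Lambda.
$$

*If $k\ge0$ and $\eta\le(k+R)/T\le1-\eta$, then $\chi_k\ge c\Lambda^{R-1}\sigma^{1-(k+R)/T}$.*

*Proof.* Expanding the sines writes $\chi$ as a combination of $R$ complex geometric sequences. Each generates a rank-one matrix.

The sequence vanishes for $T-R<k<T$. Put $\mu=\Lambda/T\le1$ and note that $\lambda\ge c\mu$. For $n\ge0$,

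$$
|\chi_{T-R-n}|\le\{\pi\mu(n+R)\}^{R-1}e^{-\lambda n}\le Ce^{-c\mu n}.
$$

Together with $|\chi_{k-T}|=\sigma|\chi_k|$, this proves the three upper bounds. In the stated range, every $(k+j)/T$ lies in $[\eta/R,1-\eta]$. Each sine is then bounded below. ∎

## Appendix B: Proofs of Theorems

### Preliminaries

For the upper bounds, put $R=2r$, $\delta=\hat\theta-\theta$, $\Delta=\bar\Gamma-\hat\Gamma$, and $W=\mathcal T\delta-\Delta$. Then $\operatorname{rank}\Delta\le R$ and $\|\delta\|_\infty\le2$. In the norm being minimized, $\|W\|\le2\|U\|+1$.

Divide $(\delta,\Delta,W)$ by $2\|U\|+2$, which has bounded expectation by Lemma A.3. It then suffices to bound $\delta$ deterministically when

$$
\|\delta\|_\infty\le1,\qquad\operatorname{rank}(\mathcal T\delta-W)\le R,\qquad\|W\|\le1. \tag{B.1}
$$

For windows with $\|\beta\|_1,\|\gamma\|_1\le1$, we have $[\mathcal T\delta]_{pq}=x_{q-p}$, where

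$$
x_j=\sum_{u,v=0}^{d-1}\beta_u\gamma_v\,\delta_{b+jd+v-u}.
$$

Thus $|x_j|\le1$, and $x_j=0$ for $j<0$ because $b\le0$. The compression of $\mathcal T\delta-W$ has rank at most $R$.

Call $\cos(\omega u)/d$ and $\sin(\omega u)/d$ *trigonometric windows*. For these windows, each $|[W]_{pq}|$ is at most $\Phi$ of the corresponding block, and hence at most $\Lambda\sigma$. For the even compression it is at most $4\Lambda\sigma$. Each $F_l(\omega)$ in Lemma A.2 is a sum of four trigonometric compressions with coefficients of modulus one.

For the lower bounds we use Le Cam's two-point inequality. If the targets under two laws differ by $a$, every estimator has risk at least $|a|(1-\mathrm{TV})/2$ under one of them. Pinsker's inequality bounds $\mathrm{TV}$ by $\sqrt{\mathrm{KL}/2}$.

### Proof of Theorem 1

**Part (a), short panels.** Here $\Lambda=T$. Apply Lemma A.1(c) with $x=\delta$, $m=T-1$, $\rho_0=e^{-\lambda}$, and $s=2\sigma$. It gives

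$$
|\delta_k|\le CT^{R-1}\sigma e^{\lambda(k+R)}=C\psi_k.
$$

This implies both bounds.

**Part (a), long panels.** For $d\in\mathcal D$, take $\rho_0=e^{-\lambda d}\in[e^{-6},e^{-1}]$. Since $(m+1)d>T-d$, we have $\rho_0^{m+1}\le e^6\sigma$. Lemma A.1 therefore applies with $s=C\sigma$, and

$$
B_j\le C\Lambda^{R-1}\sigma e^{\lambda(b+jd)}. \tag{B.2}
$$

All blocks used below fit within the matrix for large $N$, because $d/T\le C/\log N$ and $k\le(1-\eta)T$.

Put $y_n^{(d)}=\delta_n-e^{2\lambda d}\delta_{n-2d}$. Its compressions are $x_j-\rho_0^{-2}x_{j-2}$. By Lemma A.1(b) and (B.2), the corresponding $F_l$ are bounded by $C\psi_k$ for $|l|\le1$.

Apply Lemma A.2 with $D=d$, $R_1=2R$, and

$$
M=W[0,k;d]-e^{2\lambda d}W[0,k-2d;d].
$$

Since $\Psi(M)\le C\Lambda\sigma_1$, we obtain

$$
|y_k^{(d)}|\le C(\psi_k+\Lambda\sigma_1)\qquad\text{for every }d\in\mathcal D. \tag{B.3}
$$

Next take the even compression at the index $j$ with $b+jd_*=k-4d_0$. This $x_j$ is a convex combination of the values $\delta_{k-2d}$ with $d_0<d<3d_0$. Since $\Omega(W)\le\sigma$, Lemma A.1(c) gives $|x_j|\le C\psi_k$.

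Substitute $\delta_{k-2d}=e^{-2\lambda d}(\delta_k-y_k^{(d)})$ into this combination. The coefficient on $\delta_k$ is at least $e^{-12}$. By (B.3),

$$
|\delta_k|\le C(\psi_k+\Lambda\sigma_1).
$$

As $\Lambda\zeta\le\psi_k$, this is the first bound.

For the second bound, apply Lemma A.2 with $y=\delta$, $d=d_0$, $D=\lceil\eta T/2\rceil$, and $M=W[0,k;D]$. Lemma A.1(a) and (B.2) give

$$
|\delta_k|\le C\bigl(\sigma_1+\Lambda^R\sigma e^{\lambda(k+D)}\bigr)
\le C\bigl(\sqrt{\ell/N}+\Lambda\sigma^{-\eta/2}\psi_k\bigr).
$$

Coverage of $\mathcal C_k$ follows from Lemma A.3 and Markov's inequality. The difference of two accepted pairs satisfies (B.1) after division by $2+2C_0/\alpha$. This gives the diameter bound.

**Part (b).** With independent standard normal errors, changing $\theta_k$ by $N^{-1/2}$ gives $\mathrm{KL}\le1/2$. This proves the first lower bound.

For the second, use Lemma A.4 with $R=2r$ and a small constant $\kappa>0$. Write $\kappa K=\Gamma^0-\Gamma^1$, with both ranks at most $r$. Put $\delta_n=\kappa\chi_n1\{n\ge0\}$. The parameters $(0,\Gamma^0)$ and $(\delta,\Gamma^1)$ are admissible, and their targets differ by at least $c\kappa\psi_k$. Their mean outcomes differ by

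$$
V_{it}=\kappa\chi_{t-A_i}1\{t<A_i<\infty\}.
$$

If $\zeta\ge\sigma/2$, then $|V_{it}|\le\zeta$ for small $\kappa$. Absorbing $V$ into $\Xi$ makes the two laws identical.

Otherwise $\sigma^2\le4\min\{1,\ell\Lambda/T\}/N$. With $s_0=C\kappa/\sqrt N$, Lemma A.4 gives $\|V_i\|_\infty\le s_0$ and $\|V_i\|_2^2\le\ell s_0^2$. Take $\varepsilon_i=\xi_iV_i/s_0$, where the $\xi_i$ are independent standard normal variables. Assumption 2(b) holds. The two laws differ by a shift of $s_0$ in each $\xi_i$, so $\mathrm{KL}\le Ns_0^2/2\le C\kappa^2$. Taking $\kappa$ small completes the proof. ∎

When $\ell=1$ and $\zeta=0$, independent standard normal errors also suffice. In that case $\sigma^2=\Lambda/(NT)$, so for any order $R\le2r$,

$$
\mathrm{KL}=\tfrac12\sum_i\|V_i\|_2^2\le C\kappa^2. \tag{B.4}
$$

### Proof of Corollary 1

For (a), reduce $\eta$ to at most $1/T$. Then $\sigma=N^{-1/2}$ for large $N$, and $\Lambda$ and $\ell$ are bounded.

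For (b), again $\sigma=N^{-1/2}$. The condition $T\le N^\tau$ gives $\Lambda\sqrt{\ell/N}\le C\psi_k$.

For (c), use $\sigma^2=\Lambda/(NT)$ and $(NT)^{1-\tau^*}=N$. If $\tau\ge\tau^*$, then $\psi_k\ge\Lambda N^{-1/2}$, so the first upper bound matches the lower bound. If $\tau\le\tau^*-\eta$, then

$$
\Lambda\sigma^{-\eta/2}\psi_k\le\Lambda^{2r+1/2}(NT)^{-\eta/4}N^{-1/2}\le CN^{-1/2},
$$

so the second upper bound matches. ∎

### Proof of Theorem 2

The design conditions give $\sum_kn_k\asymp NT$. They also give $n_{T-1-j}\le C(j+1)N/T$ for all $j$, and $n_{T-1-j}\ge c(j+1)N/T$ for $j\le H$.

For the upper bound, assume (B.1) in the norm $\|\cdot\|_\circ$. Use trigonometric windows with $d=d_0$. Since $m\le T/d_0\le\lambda T$,

$$
\max|[W]_{pq}|\le\Lambda\sigma\le Cme^{-m}\le C2^{-m}.
$$

In (A.2), choose $\rho\in[1/2,3/5]$ at distance at least $1/(20R)$ from the root moduli. Then $|x_j|\le C(3/5)^{m-j}$.

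For $k\le T-2d_0$, Lemma A.2 with $D=d_0$ gives

$$
|\delta_k|\le C\Lambda N^{-1/2}+C(3/5)^{(T-k)/d_0}.
$$

For larger $k$, the same inequality follows from $|\delta_k|\le1$. Averaging with weights $n_k$ bounds the error by

$$
C\bigl(\Lambda N^{-1/2}+d_0^2/T^2\bigr)\le C\Lambda^{-2}.
$$

For the lower bound, use the two-point construction of Theorem 1 with $R=1$, together with (B.4). Now $\chi_{T-1-j}=e^{-\lambda j}$, which is at least $1/e$ for $j<d_0$. Since $d_0\le H+1$, the two values of $\bar\theta$ differ by at least

$$
c\kappa T^{-2}\sum_{j<d_0}(j+1)\ge c\kappa\Lambda^{-2}.\qquad∎
$$

### Proof of Theorem 3

Take $R=1$ in Lemma A.4. Then $\chi_k=\sigma^{1-(k+1)/T}$ and $K_{it}=\rho^{A_i}\rho^{T-1-t}$. Put $\delta_n=\kappa\chi_n1\{n\ge0\}$.

For (a), let $v\le1$ be the root mean square of $\rho^{T-1-t}$ over the observed periods, and set $f_t=\rho^{T-1-t}/v$. Compare the path $0$ with loadings $\mu_i=1$ to the path $\delta$ with loadings $\mu_i=1-\kappa v\rho^{A_i}$. For $\kappa\le1/2$, both belong to the submodel. Their means differ by $V$, so (B.4) applies. The values of $\theta_k$ differ by $\kappa\chi_k$. The values of $\bar\theta$ differ by at least $c\kappa\Lambda^{-2}$, by the last calculation in the proof of Theorem 2, which uses only Assumption 1.

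For (b), compare $(\theta,\Gamma)$ with $(\theta+\delta,\Gamma-\kappa K)$. The second parameter is admissible because one factor is spare. By (B.4), choose $\kappa\le1/2$ so that $\mathrm{TV}\le(1-2\alpha)/2$. Under the first law, the interval contains both targets with probability at least $(1-2\alpha)/2$. Its expected length is therefore at least $(1-2\alpha)\kappa\chi_k/2$. ∎

### Proof of Theorem 4

Constants in this proof depend only on $\eta$. The panel is long because $\log(1/\sigma)<\log N\le T$.

For the upper bound, take $H=\lfloor\eta T\rfloor$ and minimize $\|\cdot\|_\circ$. Use trigonometric windows with $d=d_0$. If $R=2r$ is at most a small multiple of $\log N$, the compression has at least $R+1$ rows.

Let $\rho_0=e^{-\lambda d_0}$ and $I=[\rho_0e^{-\eta/2},\rho_0]$, so that $|I|\ge c$. Chebyshev's theorem states that a monic polynomial of degree $n$ attains modulus at least $(|I|/4)^n$ on $I$. Apply it to $\prod_{|z_i|\le1}(\rho-|z_i|)$. Each remaining root contributes at most four to the product in (A.2). Some $\rho\in I$ therefore makes that product at most $C^R$.

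Since $m\le\lambda T$, we have $\rho^{-j}\le\rho_0^{-j}\sigma^{-\eta/2}$. For $|b+jd_0-k|\le d_0$, inequality (A.2) gives

$$
|x_j|\le C^R\Lambda\sigma^{1-k/T-\eta/2}\le C^R\Lambda\sigma^{\eta/2}.
$$

Lemma A.2 with $D=d_0$ bounds the risk by $CR\Lambda(N^{-1/2}+C^R\sigma^{\eta/2})$. This is at most $N^{-c}$ when $r\le c\log N$ and $c$ is small.

For the lower bound, put $n=r-1$ and define

$$
p(x)=\Pr\Bigl\{\operatorname{Bin}\bigl(n,\tfrac{2+x}4\bigr)\ge n\bigl(\tfrac12+\tfrac\eta8\bigr)\Bigr\},\qquad-2\le x\le1.
$$

This is a polynomial of degree at most $n$ with values in $[0,1]$. Suppose $n\ge64\eta^{-2}\log N$. Hoeffding's inequality gives $p(x)\le N^{-2}$ for $x\le0$, and $p(x)\ge1-N^{-2}$ for $x\ge\eta$.

The matrix $p((t-A_i)/T)$, with zero rows for never-treated units, has rank at most $r$. Compare this confounder and no effect with the path $\theta_j=p(j/T)$, $j\ge0$, and no confounder. Under standard normal errors, $\mathrm{KL}\le N^{-2}$. The targets differ by at least $1-N^{-2}$, so the risk is at least $1/4$. ∎

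### Proof of Proposition 2

It suffices to consider $k\le k_1=\lfloor(1-\eta)T\rfloor$. Put $R=2r$ and $d=\lfloor\eta T/(R+5)\rfloor$. Then $d\asymp T$ and $m$ is bounded. Use the criterion

$$
\|X\|=\max_M\Phi(M)+\Psi(X[0,k;d]),
$$

where $M$ ranges over blocks of side $d$. The calculations in Lemma A.3 give $E\|U\|\le C\sqrt{\ell/N}$. Minimize this criterion, to within $\sqrt{\ell/N}$, over paths constant from $k_1$ onward and matrices of rank at most $r$. Define $\delta$ and $W$ as before, without rescaling. Then $E\|W\|\le C\sqrt{\ell/N}$.

For trigonometric windows, $x_j$ is constant for $m-R\le j\le m$, because

$$
b+(m-R-1)d>T-(R+3)d\ge k_1.
$$

Hence $\tilde x(z)=\sum_{j=0}^m(x_j-x_{j-1})z^j$ has degree at most $m-R$. With $\phi$ and $P$ as in Lemma A.1, the polynomial $\phi\tilde x$ has degree at most $m$. Its coefficients are $P_j-P_{j-1}$, and they are bounded by $2\|W\|$ by (A.1).

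The degrees are bounded and $\|\phi\|_1=1$, so compactness gives $\|\tilde x\|_1\le C\|\phi\tilde x\|_1$. Therefore $|x_j|\le C\|W\|$ for all $j\le m$. Lemma A.2 with $D=d$ gives $|\delta_k|\le C\|W\|$, and taking expectations completes the proof. ∎
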